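\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Pol}{\mathit{Pol}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\fin}{\hfill$\lrcorner$}

\title{A Short Proof of the Satisfaction Guarantee for
Logically-Constrained Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Logically-Constrained
Reinforcement Learning, due to Hasanbeig, Abate and Kroening: if some policy
satisfies a linear time property with positive probability, then so does every
reward-optimal policy, once the discount factor is close to one. Earlier proofs
analyse the transient states and recurrent classes of an induced Markov chain.
We replace this analysis by one inequality, $m\le K+m/2$, obtained by cutting a
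path at its $K$-th reward. The companion claim, that the optimal policy
maximises the satisfaction probability, is known to fail under constant
discounting. We prove its corrected form by exchanging limits with
expectations. Small examples show that the condition on the discount factor is
necessary, and that the original reward needs a correction when there is only
one accepting set.
\end{abstract}

\section{Introduction}

A Markov Decision Process (MDP) models an agent whose actions have random
outcomes. Reinforcement Learning (RL) looks for a policy of large expected
discounted reward without being given the model. When the task is a formula of
Linear Temporal Logic (LTL), a reward has to be designed, and one has to prove
that optimising it accomplishes the task.

Logically-Constrained RL (LCRL)~\cite{lcrl} converts the formula into a Limit
Deterministic B\"uchi Automaton (LDBA) and pays the agent whenever it visits an
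accepting set that is currently due. Its main theorem
\cite[Theorem~2 and Appendix~1]{lcrl} says that if some policy satisfies the
formula with positive probability, then the optimal policy does too. The
discount factor is chosen in the course of the proof.

\textbf{Contributions:} We prove this theorem for every finite MDP, every
formula, every optimal policy, and every discount factor above a threshold
(Theorem~\ref{main}). The proof uses the Markov property and monotone
convergence, and no structure theory of Markov chains. It covers the policy
class of~\cite{lcrl} as well as policies that can see which accepting sets are
due.

Two points in~\cite{lcrl} need correction. First, its reward rule is ambiguous
when accepting sets overlap, and makes the theorem false when there is only one.
We repair these cases and leave the rule unchanged otherwise. Second, the claim
that the optimal policy has \emph{maximal} satisfaction probability
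\cite[Theorem~3]{lcrl} is false as stated. We prove the known corrected version,
which discounts rewarded and unrewarded steps differently
(Theorem~\ref{maxprob}). Our results concern optimal policies. We do not address
the convergence of a particular learning algorithm, or the case in which the
formula cannot be satisfied.

\textbf{Related Work:} The argument in~\cite{lcrl} splits the induced chain into
transient states and recurrent classes, sorts the classes into three kinds, and
compares the rewards of individual paths. It omits the passage to expectations.
That step needs an argument, since the number of rewards on rejected paths is
finite but need not be bounded.

The closest work is by Oura, Sakakibara and Ushio~\cite[Theorem~1]{oura}. They
add the memory of the reward to the state, and show that the utility of a
non-satisfying policy stays bounded while that of a satisfying policy diverges.
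We keep both ideas. For boundedness they use the class decomposition, a
dichotomy lemma for recurrent classes, and the finiteness of expected visits to
transient states. For divergence they use positive recurrence, the limit theorem
for return probabilities, and a case distinction on the initial state. None of
these is needed here. The halving argument that we use instead is a variant of a
textbook device for bounding waiting times~\cite[Section~10.11]{williams}. Our
contribution is to show that, applied to the number of rewards, it suffices.

Hahn et al.~\cite{hahn19} observed that frequent reward can outweigh a high
probability of acceptance. They gave a correct reduction, analysed through
bottom strongly connected components. Two discount factors were introduced by
Bozkurt et al.~\cite{bozkurt}. Discounting only the rewarded steps appears
in~\cite{hahn20,voloshin} and in later work on LCRL~\cite{certified}.
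Identity~\eqref{identity} below is found in~\cite{hahn20,voloshin}. The error
estimates of~\cite{hahn19,voloshin} need an expected number of accepting visits
to be finite. Our proof of Theorem~\ref{maxprob} does not, but it gives no rate.

\textbf{Organization:} Section~\ref{sec:bg} fixes notation.
Section~\ref{sec:cps} defines the reward and states the main theorem.
Section~\ref{sec:psp} treats maximal probability, and Section~\ref{sec:ex}
gives the examples. All proofs are in the appendices.

\section{Background}\label{sec:bg}

\begin{definition}[MDP]
An MDP $\mathbf{M}$ has a finite state set $\St$, an initial state $s_0$, a
finite nonempty set of actions at each state, transition probabilities
$P(s,a,s')$, and a labelling $L:\St\to\Sigma=2^{\mathcal{AP}}$. A path is a
sequence $s_0a_0s_1a_1\ldots$ of transitions of positive probability. Its trace
is $L(s_1)L(s_2)\ldots$ \fin
\end{definition}

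Thus a label is read when a state is entered, as in the product
of~\cite{lcrl}. To have $L(s_0)$ read as well, prepend a fresh initial state.

\begin{definition}[Policy]
A policy assigns to each finite path a distribution over the available actions.
It is stationary deterministic if it plays a single action that depends only on
the current state. \fin
\end{definition}

The following standard fact is not used for the main theorem. It is needed only
for comparisons with history-dependent policies, in Corollary~\ref{lift}(b) and
Theorem~\ref{maxprob}.

\begin{proposition}[From {\cite[Theorem~6.2.10]{puterman}}]\label{standard}
In a finite MDP with rewards on transitions and a constant discount factor less
than one, some stationary deterministic policy maximises the expected discounted
reward among all policies. \fin
\end{proposition}

\section{Constrained Policy Synthesis}\label{sec:cps}

Fix an LTL formula $\varphi$. It enters only through an automaton that accepts
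exactly the words satisfying $\varphi$. As in~\cite{lcrl,sickert}, the automaton
has the following form.

\begin{definition}[LDBA]
An LDBA has a finite state set $\Q=\Q_N\sqcup\Q_D$, an initial state $q_0$, a
transition function $\delta:\Q\times\Sigma\to\Q$ that never leaves $\Q_D$,
some $\varepsilon$-transitions from $\Q_N$ to $\Q_D$, and accepting sets
$F_1,\ldots,F_f\subseteq\Q_D$ with $f\ge1$. A run is accepting if it visits
every $F_j$ infinitely often. Missing transitions are sent to a rejecting
sink. \fin
\end{definition}

\begin{definition}[Product MDP]
The product has state set $\St\times\Q$ and starts in $(s_0,q_0)$. An action
$a$ of $\mathbf{M}$ leads from $(s,q)$ to $(s',\delta(q,L(s')))$ with
probability $P(s,a,s')$. Each $\varepsilon$-transition from $q$ to $q'$ is a
further action, which leads surely to $(s,q')$. \fin
\end{definition}

\begin{definition}[Policy Satisfaction]
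A product path is accepting if its automaton component is. For a product policy
$\sigma$, let $p(\sigma)$ be the probability of an accepting path. We call
$\sigma$ satisfying if $p(\sigma)>0$. \fin
\end{definition}

This is the notion used in \cite[Appendix~1]{lcrl}. The trace generated by
$\sigma$ satisfies $\varphi$ with probability at least $p(\sigma)$.

\begin{definition}[Accepting Frontier and Reward]\label{frontier}
Write $[f]=\{1,\ldots,f\}$ and $I(q)=\{j: q\in F_j\}$. The frontier is a
nonempty set $J\subseteq[f]$, initially $[f]$. A step that ends in automaton
state $q'$ is rewarded if $I(q')\cap J\ne\emptyset$. After each step, $J$ is
replaced by the first nonempty set among
\[
J\setminus I(q'),\qquad [f]\setminus I(q'),\qquad [f].
\]
The last two cases are called resets. \fin
\end{definition}

\begin{remark}
The rule in~\cite{lcrl} stores $\bigcup_{j\in J}F_j$ instead of $J$. For two or
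more pairwise disjoint nonempty accepting sets, it is exactly
Definition~\ref{frontier}. For a state lying in several sets, it does not say
which set to remove, and we remove all of them. It also lacks the third
alternative, without which the theorem fails for $f=1$
(Section~\ref{ex:single}). \fin
\end{remark}

Let $r_n=1$ if step $n\ge0$ is rewarded, and $r_n=0$ otherwise. Using another
positive reward $r_p$ merely rescales all utilities. Let $N=\sum_n r_n$ be the
total number of rewards.

\begin{lemma}\label{count}
A product path is accepting if and only if $N=\infty$. \fin
\end{lemma}

The reward depends on the frontier, so we work with \emph{configurations}
$x=(s,q,J)$. They form a finite MDP with initial state $x_0=(s_0,q_0,[f])$, in
which $r_n$ is a function of $(x_n,x_{n+1})$. Let $\D_1$ be the finite set of
its stationary deterministic policies. Those that ignore $J$ form the subset
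$\D_0$, which is the policy class of~\cite{lcrl}.

\begin{definition}[Utility and Optimal Policy]
For $0<\gamma<1$, the utility of a policy $\sigma$ is
$U_\gamma(\sigma)=\E^\sigma[\sum_{n\ge0}\gamma^nr_n]$, starting from $x_0$. A
policy is $\gamma$-optimal in a class $\D$ if it maximises $U_\gamma$ over
$\D$. \fin
\end{definition}

We require optimality only at the initial state, so policies that are optimal at
all states are included.

\begin{theorem}\label{main}
Let $\sigma$ be any satisfying policy. There is $\gamma_0<1$ such that
$U_\gamma(\Pol)<U_\gamma(\sigma)$ for all $\gamma\in(\gamma_0,1)$ and all
non-satisfying $\Pol\in\D_1$. In particular, if a class $\D\subseteq\D_1$
contains a satisfying policy, then for all $\gamma$ close enough to one, every
$\gamma$-optimal policy in $\D$ is satisfying. \fin
\end{theorem}

The case $\D=\D_0$ is the main theorem of~\cite{lcrl}. The idea is that under a
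non-satisfying policy there is a number $K$ such that, wherever the agent is,
its chance of $K$ further rewards is at most one half. Its utility is then at
most $2K$, whatever the discount factor.

The hypothesis can also be placed on $\mathbf{M}$ itself, with no reference to
the automaton.

\begin{corollary}\label{lift}
Suppose that under some policy $\pi$ of $\mathbf{M}$ the trace satisfies
$\varphi$ with positive probability. For all $\gamma$ close enough to one:
\begin{enumerate}
\item[(a)] if $\pi$ is stationary deterministic, every $\gamma$-optimal policy
in $\D_0$ is satisfying;
\item[(b)] for arbitrary $\pi$, every $\gamma$-optimal policy in $\D_1$ is
satisfying. \fin
\end{enumerate}
\end{corollary}

\section{Probability of Property Satisfaction}\label{sec:psp}

A constant discount factor guarantees positive probability and no more
(Section~\ref{ex:max}). The known remedy is to discount the unrewarded steps
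much less, or not at all~\cite{bozkurt,hahn20,voloshin,certified}.

\begin{definition}[Two-Discount Utility]
Let $N_n=r_0+\cdots+r_{n-1}$. For $0<\beta<1$ and $0<\gamma\le1$, put
\[
W_{\beta,\gamma}(\sigma)
=(1-\beta)\,\E^\sigma\Big[\sum_{n\ge0}\beta^{N_n}\gamma^{\,n-N_n}r_n\Big].
\]
Thus rewarded steps are discounted by $\beta$ and the others by $\gamma$. \fin
\end{definition}

For $\gamma=1$ the sum is a geometric series with $N$ terms. With the convention
$\beta^\infty=0$, this gives
\begin{equation}\label{identity}
W_{\beta,1}(\sigma)=\E^\sigma[1-\beta^N].
\end{equation}
Let $p^*$ be the supremum of $p(\sigma)$ over all product policies.

\begin{theorem}\label{maxprob}
There is $\beta_0<1$ with the following property. For each
$\beta\in(\beta_0,1)$ there is $\gamma_0<1$ such that, for all
$\gamma\in[\gamma_0,1]$, every maximiser $\Pol$ of $W_{\beta,\gamma}$ over
$\D_1$ has $p(\Pol)=p^*$. \fin
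\end{theorem}

\begin{remark}
For the translation used in~\cite{lcrl}, Sickert et al.~\cite{sickert} prove
that $p^*$ equals the maximal probability of $\varphi$ over all policies of
$\mathbf{M}$. With that translation, the policies of Theorem~\ref{maxprob}
therefore maximise the probability of $\varphi$. This equality can fail for
other LDBAs. \fin
\end{remark}

\section{Examples}\label{sec:ex}

Take one atomic proposition $\alpha$, and write $a=\{\alpha\}$ and
$b=\emptyset$ for the two letters. The automaton is deterministic and remembers
the last letter, in a state $q_a$ or $q_b$. With $F_1=\{q_a\}$ and
$F_2=\{q_b\}$ it expresses
$\square\lozenge\alpha\wedge\square\lozenge\neg\alpha$. Both
Definition~\ref{frontier} and the rule of~\cite{lcrl} then reward the first step
and every change of letter. Each MDP below offers one initial choice between two
actions, and afterwards emits an ultimately periodic trace.

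\subsection{Constant Discounting Does Not Maximise Probability}\label{ex:max}

This is a variant of examples in~\cite{hahn19,voloshin}. Fix $k\ge2$. The first
action yields $(a^kb^k)^\omega$. The second yields $(ab)^\omega$ with
probability $1/k$, and $a^\omega$ otherwise. For every $\gamma\in(0,1)$ their
utilities satisfy
\[
1+\frac{\gamma^k}{1-\gamma^k}\;<\;1+\frac1k\cdot\frac{\gamma}{1-\gamma},
\]
because $k\gamma^{k-1}<1+\gamma+\cdots+\gamma^{k-1}$. The optimal policy thus
satisfies the formula with probability $1/k$, although probability one is
available. So \cite[Theorem~3]{lcrl} fails, and the positive probability in
Theorem~\ref{main} has no universal positive lower bound.

\subsection{The Threshold Depends on the MDP}

Keep the first action, and let the second yield the rejected trace $ab^\omega$,
whose utility is $1+\gamma$. For any fixed $\gamma\in(0,1)$, the second action
is strictly better when $k$ is large. Hence no single discount factor serves all
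MDPs.

\subsection{A Single Accepting Set}\label{ex:single}

Keep only $F_1$, so that the formula is $\square\lozenge\alpha$. The rule
printed in~\cite{lcrl} resets the frontier to $F_1\setminus F_1=\emptyset$, and
so pays only for the first $a$. It gives utility $1$ to the rejected trace
$ab^\omega$ and utility $\gamma<1$ to the accepted trace $ba^\omega$. This is why
Definition~\ref{frontier} has a third alternative.

\section{Conclusion}

The LCRL guarantee needs two properties of the reward: it has finite memory, and
it is paid infinitely often exactly on accepting paths. Given these, one cut at
the $K$-th reward replaces the classification of states. The proof of
Theorem~\ref{main} therefore applies unchanged to any reward with these two
properties, including that of~\cite{oura}, and to any generalised B\"uchi
automaton whose nondeterministic choices are made by the agent.

\appendix
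\section*{Appendix 1}

\noindent\textbf{Lemma~\ref{count}.} A product path is accepting if and only if
$N=\infty$.

\medskip\noindent Proof:
Unrewarded steps leave $J$ unchanged. So if $N<\infty$, then $J$ is eventually
constant, and for any $j$ in this nonempty set, $F_j$ is never visited again.

Conversely, suppose that some $F_j$ is not visited after a certain time. Any
later reset puts $j$ into $J$, where it stays and prevents further resets. There
are thus finitely many resets. Every other reward strictly shrinks $J$, so
$N<\infty$. \fin

\bigskip\noindent\textbf{Theorem~\ref{main}.} Let $\sigma$ be satisfying. For all
$\gamma$ close enough to one, $U_\gamma(\Pol)<U_\gamma(\sigma)$ for every
non-satisfying $\Pol\in\D_1$. Hence no such $\Pol$ is $\gamma$-optimal in a class
containing $\sigma$.

\medskip\noindent Proof:
Fix a non-satisfying $\Pol\in\D_1$, and let $Y$ be the finite set of
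configurations that it reaches from $x_0$ with positive probability. Write
$\Pr_y$ and $\E_y$ for the Markov chain of $\Pol$ started in $y$. For every
$y\in Y$ we have $\Pr_y(N=\infty)=0$, since otherwise $\Pol$ would be satisfying
by Lemma~\ref{count}. Hence there is an integer $K\ge1$ with
\[
\textstyle\Pr_y(N\ge K)\le\frac12\qquad\text{for all }y\in Y.
\]
Now fix $\gamma<1$. Let $u(y)=\E_y[\sum_n\gamma^nr_n]$ and
$m=\max_{y\in Y}u(y)$, which is finite. Let $\tau$ be the number of steps up to
and including the $K$-th reward, with $\tau=\infty$ if $N<K$. The first $\tau$
steps earn at most $K$. By the Markov property at each time $t$, for every
$y\in Y$,
\[
u(y)\;\le\;K+\sum_{t\ge1}\sum_{z\in Y}
\Pr\nolimits_y(\tau=t,\;x_t=z)\,\gamma^t\,u(z)\;\le\;K+\frac m2 .
\]
So $m\le K+m/2$, and $U_\gamma(\Pol)\le m\le2K$ for every $\gamma$. As $\D_1$ is
finite, one constant bounds the utilities of all its non-satisfying policies.

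On the other hand, $N=\infty$ has positive probability under $\sigma$. By
monotone convergence, $U_\gamma(\sigma)\to\E^\sigma[N]=\infty$ as
$\gamma\uparrow1$, so $U_\gamma(\sigma)$ eventually exceeds that constant. \fin

\section*{Appendix 2}

\noindent\textbf{Corollary~\ref{lift}.} Suppose that under a policy $\pi$ of
$\mathbf{M}$ the trace satisfies $\varphi$ with positive probability. For
$\gamma$ close enough to one, the $\gamma$-optimal policies are satisfying
(a)~in $\D_0$, if $\pi$ is stationary deterministic, and (b)~in $\D_1$, for
arbitrary $\pi$.

\medskip\noindent Proof:
We fix the entry into $\Q_D$ in advance, an idea familiar from probabilistic
verification~\cite{cy}. Call a finite product path $w$ from $(s_0,q_0)$ an
\emph{entry path} if its last state $(s,q)$, and no other, lies in
$\St\times\Q_D$. Let $E_w$ be the event that the path of $\mathbf{M}$ begins with
the projection of $w$ and that the rest of its trace is accepted from $q$. Every
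accepting run enters $\Q_D$, so these countably many events cover all paths
whose trace satisfies $\varphi$. Hence some $E_w$ has positive probability
under~$\pi$.

Let $\sigma$ play the actions of $w$ while the product path agrees with $w$. Once
$w$ is completed, let it continue as $\pi$ does after the projected history.
Elsewhere it is arbitrary. Then $w$ is completed with positive probability, and
the automaton is deterministic from then on, so $\sigma$ is satisfying.

(a) If $\pi$ is stationary deterministic, the probability of acceptance after
$w$ depends only on $(s,q)$. Delete the cycles from $w$. Play the remaining
actions of $w$ at the corresponding states, which are distinct and lie in
$\St\times\Q_N$. Play $\pi$ on $\St\times\Q_D$, and fixed arbitrary actions
elsewhere. This policy lies in $\D_0$ and reaches $(s,q)$ with positive
probability. It is therefore satisfying, and Theorem~\ref{main} applies.

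(b) By Proposition~\ref{standard}, a $\gamma$-optimal policy in $\D_1$ has
utility at least $U_\gamma(\sigma)$. By Theorem~\ref{main}, it is satisfying for
$\gamma$ close enough to one. \fin

\section*{Appendix 3}

\noindent\textbf{Theorem~\ref{maxprob}.} For each $\beta$ close enough to one
there is $\gamma_0<1$ such that, for all $\gamma\in[\gamma_0,1]$, every maximiser
$\Pol$ of $W_{\beta,\gamma}$ over $\D_1$ has $p(\Pol)=p^*$.

\medskip\noindent Proof:
For every policy $\sigma$ we have two monotone limits:
\[
W_{\beta,\gamma}(\sigma)\uparrow W_{\beta,1}(\sigma)
\quad(\gamma\uparrow1),
\qquad\qquad
W_{\beta,1}(\sigma)\downarrow p(\sigma)
\quad(\beta\uparrow1).
\]
The first is monotone convergence. The second is bounded convergence
in~\eqref{identity}, together with Lemma~\ref{count}.

Let $\mathcal{H}$ be the finite set of $\Pol\in\D_1$ with $p(\Pol)<p^*$. We may
assume it is nonempty. Choose a number $c$ and a policy $\sigma$ with
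$\max_{\mathcal{H}}p<c<p(\sigma)$. By the second limit there is $\beta_0<1$ such
that, for all $\beta\in(\beta_0,1)$ and all $\gamma$,
\[
W_{\beta,\gamma}(\Pol)\le W_{\beta,1}(\Pol)<c
\qquad\text{for every }\Pol\in\mathcal{H}.
\]
Fix such a $\beta$. Since $W_{\beta,1}(\sigma)\ge p(\sigma)>c$, the first limit
gives $\gamma_0<1$ with $W_{\beta,\gamma_0}(\sigma)>c$.

Up to the factor $1-\beta$, $W_{\beta,\gamma_0}$ is an ordinary discounted reward
with factor $\lambda=\max(\beta,\gamma_0)<1$. Indeed, after paying for a step
whose discount is $d\in\{\beta,\gamma_0\}$, divert the process with probability
$1-d/\lambda$ to an absorbing state without reward.
Proposition~\ref{standard} therefore gives $\Pol'\in\D_1$ with
$W_{\beta,\gamma_0}(\Pol')>c$. By monotonicity, $W_{\beta,\gamma}(\Pol')>c$ for all
$\gamma\in[\gamma_0,1]$. For these $\gamma$, no maximiser lies in
$\mathcal{H}$. \fin

\end{document}
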